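# The Exact Dissipativity Limit of Singular Networked Cascade Control Systems under Vanishing Delay Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far dissipativity conditions for singular networked cascade control systems (NCCSs) can be improved when one state delay varies in a narrow interval. The derivative of the delay is bounded above by a fixed $\lambda\in(0,1)$ and is not bounded below. The supply rate has $\mathcal Q\le0$, and triggering errors and attacks are described by sector bounds. The loop is assumed to be impulse free and nominally stable, and to satisfy a spectral condition that is necessary for a finite state gain.

As the interval shrinks, the dissipativity margin of the unsaturated loop converges, but in general not to the constant-delay margin. The limit is characterized exactly: the delay acts as an additional disturbance, whose size is a discrete-time Gramian. This limit bounds the margin for every interval width, also under saturation. For an ideal network and zero nominal delay, two linear matrix inequalities (LMIs) are necessary and sufficient. In an example, the limiting gain exceeds all constant-delay gains by an arbitrarily large factor, and the Lyapunov–Krasovskii functional of Murugesan and Liu overestimates it by a further arbitrarily large factor.

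## I. INTRODUCTION

In cascade control, an inner loop rejects disturbances before they reach the primary plant. When the secondary plant is singular, part of its state responds to a disturbance instantly. A state delay then makes the disturbance circulate in the algebraic equations without being smoothed.

Murugesan and Liu [1] studied such cascades with mixed triggering, random attacks, actuator faults and saturation. They gave LMIs for strict $(\mathcal Q,\mathcal S,\mathcal R)$-dissipativity under all delays with $0\le\theta(t)\le\bar\theta$ and $\dot\theta(t)\le\lambda<1$. These conditions are only sufficient. So are the descriptor bounded real lemma of [2], the integral quadratic constraint tests of [3], [4], and the small-gain tests of [5], [6].

Sharp results are known for small *constant* changes of a delay. Logemann [7] showed that they can destabilize descriptor feedback loops. Gumussoy and Michiels [8] computed the limiting worst-case gain, called the strong $H_\infty$ norm. It is the larger of the nominal norm and a bound for the asymptotic transfer function. For the cascade of [1] that transfer function is constant, so small constant changes cost nothing in the limit.

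Rapidly varying delays in retarded systems can be treated by averaging [9]. For unforced difference equations, Mazanti and Mesquita [10] proved $L^p$ stability under a condition that corresponds, for $p=2$, to a spectral radius below $\sqrt{1-\lambda}$. Their counterexamples use the stretching of short time intervals by a growing delay, which is also the mechanism used here.

To my knowledge, the exact performance of a singular system under a small delay variation with a fixed rate bound has not been determined. Under the assumptions of Section II, the contributions are as follows.

- (i) A necessary and sufficient condition is given for the limiting margin $\gamma^*$ of the networked loop. It couples a condition on the algebraic equations to a condition on the constant-delay loop. Unlike in [8], the answer is not the worse of two separate quantities.
- (ii) The margin of the unsaturated loop lies between $\gamma^*-O(\varepsilon^{1/3})$ and $\gamma^*$, where $\varepsilon$ is the width of the delay interval. Thus no analysis of this uncertainty model can certify more than $\gamma^*$, and this ceiling cannot be lowered.
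- (iii) The condition reduces to a Gramian formula for cascades, and to two LMIs for an ideal network with zero nominal delay. An example shows that the functional of [1] can miss the exact gain by an unbounded factor, however small $\bar\theta$ is.

The proofs use Willems' required supply [11], unbalanced Haar functions [12], and oscillating test signals as in homogenization [13]. The new ingredients are the delay inequality (15) and a sawtooth construction showing that it is lossless in the limit.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Cascade Control System

The plants of [1] are

$$
\begin{aligned}
\Sigma_1:\quad&\dot x_1=A_1x_1+B_1y_2,\qquad y=C_1x_1+D_1w,\\
\Sigma_2:\quad&\mathcal E\dot x_2=A_2x_2+A_3x_2(t-\theta(t))+B_2\,\mathrm{sat}(u+K_2x_2)+B_3w,\\
&y_2=C_2x_2+D_2w,
\end{aligned}\tag{1}
$$

where $u$ is the output of the primary controller. Take $\mathcal E=\mathrm{diag}(I_r,0)$ and $x_2=(x_{21},x_{22})$. The loop is assumed impulse free, so the lower right block $A_{22}$ of $A_2+B_2K_2$ is invertible.

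Put $x=(x_1,x_{21})$, $z=x_2$, $\xi=(x,u)$ and $(\Delta f)(t)=f(t-\theta(t))$. Without saturation, (1) takes the form

$$
\begin{aligned}
\dot x&=A\xi+B_vv+B_ww,\\
z&=C\xi+Dv+Jw,\qquad v=\Delta z,\\
y&=H\xi+H_vv+H_ww,
\end{aligned}\tag{2}
$$

with $[D\ \ J]=-\mathrm{diag}(0,A_{22}^{-1})[A_3\ \ B_3]$, $H_v=0$ and $H_w=D_1$. Arbitrary real matrices are allowed in (2) below. Saturation is treated in Corollary 3.4.

### B. Problem formulation

Let $h$ be the sampling period. Independent, identically distributed Bernoulli sequences $\alpha_k$ and $\beta_k$ select time triggering and an attack, respectively, once per period. Packet $k$ arrives after a bounded delay, and the following value is held until the next arrival:

$$
u=\mathbb GK_1\big[\beta_kF_k+(1-\beta_k)\big(I+(1-\alpha_k)N_k\big)\big]x_1(kh).\tag{3}
$$

Here $\mathbb G$ is the fault matrix. The matrices $N_k$ and $F_k$ are arbitrary and nonanticipative, subject to $N_k^TWN_k\le\mu W$ and $F_k^TF_k\le F^TF$. These are the sector bounds through which [1] uses the event rule and the attack. Only the following properties of (3) are needed.

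**Definition 2.1.** A *network family* $\mathcal U$ is a nonempty set of random linear maps $x\mapsto u=\Lambda x$ on continuous paths, each adapted to a filtration. For a common constant $\kappa>0$, every output $u$ is right-continuous and piecewise constant, has at most $\kappa$ jumps in any unit interval, and satisfies
$$|u(t)|\le\kappa\max_{[t-\kappa,t]}|x|.$$

An *ideal network* is the case $\mathcal U=\{0\}$, with continuous feedback absorbed into the matrices of (2).

Time runs over $\mathbb R$, and trajectories start from rest at an arbitrary finite time. Write

$$\|f\|_T^2=\mathbb E\int_{-\infty}^T|f|^2dt,\qquad \|f\|=\|f\|_{T=\infty},\qquad \|x\|_{1,T}=\|x\|_T+\|\dot x\|_T.$$

Fix a nominal delay $\theta_0\ge0$ and $\lambda\in(0,1)$, and put $q=1-\lambda$. Let $\Delta_0$ be the constant delay $\theta_0$, and let

$$\Theta_\varepsilon=\{\theta\in C^1(\mathbb R):\ \theta_0<\theta\le\theta_0+\varepsilon,\ \ \dot\theta\le\lambda\}.$$

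The delay class of [1] contains $\Theta_\varepsilon$ whenever $\theta_0+\varepsilon\le\bar\theta$. For $\theta\in\Theta_\varepsilon$,

$$v=\sum_{n\ge1}D^{n-1}\Delta^n(C\xi+Jw),\tag{4}$$

and the sum is finite on bounded intervals. Picard iteration therefore gives a unique solution of (2). By Gronwall's inequality, $x$ has a deterministic bound on every finite horizon.

Throughout, $\mathcal Q\le0$ and

$$s_\gamma(w,y)=y^T\mathcal Qy+2y^T\mathcal Sw+w^T(\mathcal R-\gamma I)w.$$

**Definition 2.2.** The *margin* $\gamma(\varepsilon)$ is the supremum of the real $\gamma$ for which (2) satisfies
$$\mathbb E\int_{-\infty}^Ts_\gamma(w,y)\,dt\ge0$$
for all $T$, all $\theta\in\Theta_\varepsilon$, all $\Lambda\in\mathcal U$ and all deterministic $w\in L_2$. The *limiting margin* is
$$\gamma^*=\lim_{\varepsilon\downarrow0}\gamma(\varepsilon)=\sup_{\varepsilon>0}\gamma(\varepsilon).$$

Strict dissipativity means a positive margin. For $(\mathcal Q,\mathcal S,\mathcal R)=(-I,0,0)$, the limiting worst-case gain is $g^*=\sqrt{-\gamma^*}$.

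Let $\mathcal N=\sum_{j\ge0}\mathrm{range}(D^jJ)$, and let $\rho_{\mathcal N}$ be the spectral radius of $D$ restricted to $\mathcal N$. The assumptions are:

- **(A1)** The spectral radius of $D$ is less than one.
- **(A2)** In (2), replace $\Delta$ by $\Delta_0$, set $w=0$, and add an adapted input $d$ to $\dot x$. Then $\|x\|_{1,T}\le c\|d\|_T$, uniformly in $T$ and $\Lambda\in\mathcal U$.
- **(A3)** $\rho_{\mathcal N}<\sqrt q$.

The first two express stability of the nominal loop. Three standard facts are recalled.

**Lemma 2.3** (cf. [3]). If $\dot\theta\le\lambda$, then $q\|\Delta f\|^2\le\|f\|^2$. If $f$ is locally absolutely continuous and $\eta$ is measurable with values in $[0,\bar\eta]$, then $\|f(\cdot-\eta(\cdot))-f\|_T\le\bar\eta\|\dot f\|_T$.

These follow from a change of variables and from Young's convolution inequality.

**Lemma 2.4** (Fejér). If $f\in L_1(\mathbb R)$ and $\phi$ is bounded, measurable and 1-periodic, then $\int f(t)\phi(t/p)\,dt\to\int f\cdot\int_0^1\phi$ as $p\downarrow0$.

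**Lemma 2.5** (strict Kalman–Yakubovich–Popov lemma [14]). Let $A_0$ be Hurwitz and let $M$ be a real quadratic form. The following are equivalent.

1. The Hermitian extension of $M$ is positive at $((i\omega I-A_0)^{-1}B_0b,\,b)$ for all $b\ne0$ and $\omega\in\mathbb R\cup\{\infty\}$.
2. Some $X=X^T$ satisfies $2x^TX(A_0x+B_0b)<M(x,b)$ for all $(x,b)\ne0$.

## III. MAIN RESULTS

The limiting margin is described by two objects, neither of which involves the varying state delay.

The first is the *augmented loop*. It is (2), with the same network, but with $v=\Delta z$ replaced by

$$v=\Delta_0z+e,\qquad e(t)\in\mathcal N,\tag{5}$$

where $e$ is a new input.

The second is a discrete-time system. A *chain* is a finitely supported sequence $\mathbf w=(w_j)_{j\ge0}$, together with the finitely supported solution of

$$z_j=Dv_j+Jw_j,\qquad v_j=q^{-1/2}z_{j+1}.\tag{6}$$

The chain *ends at* $z_0=\sum_jq^{-j/2}D^jJw_j$, and every point of $\mathcal N$ is the end of some chain. Its cost is

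$$\mathcal C_\gamma(\mathbf w)=\sum_j\sigma_\gamma(v_j,w_j),\qquad \sigma_\gamma(v,w)=s_\gamma(w,H_vv+H_ww).$$

Let $\pi_\gamma(z_0)$ be the infimum of the cost over chains ending at $z_0$. For a quadratic form $\Pi$, write $\|e\|_\Pi^2=\int\Pi(e)\,dt$.

**Theorem 3.1.** Let (A1) and (A2) hold.

(a) Under (A3), $\gamma^*$ is finite. Moreover, $\gamma\le\gamma^*$ if and only if there is a quadratic form $\Pi\ge0$ on $\mathcal N$ such that

$$\Pi(Dv+Jw)-q\,\Pi(v)\le\sigma_\gamma(v,w)\quad\text{for all }v\in\mathcal N\text{ and all }w,\tag{7}$$

and the augmented loop satisfies

$$\mathbb E\int_{\mathbb R}s_\gamma(w,y)\,dt+\frac q\lambda\|e\|_\Pi^2\ge0\tag{8}$$

for all $\Lambda\in\mathcal U$ and all deterministic $w,e\in L_2$ with $e(t)\in\mathcal N$. In that case one may take $\Pi=\pi_\gamma$.

(b) Under (A3), there is $c$ such that $\gamma^*-c\,\varepsilon^{1/3}\le\gamma(\varepsilon)\le\gamma^*$ for all small $\varepsilon$. The upper bound holds for every $\varepsilon>0$.

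(c) If (A3) fails, the worst-case gain from $w$ to $z$ over $\Theta_\varepsilon$ and $\mathcal U$ is infinite for every $\varepsilon>0$.

*Proof.* See the Appendix. ∎

For a cascade, the form $\Pi$ can be eliminated.

**Theorem 3.2.** Let (A1)–(A3) hold and let $H_v=0$. Put
$$R_\gamma=\mathcal R-\gamma I+H_w^T\mathcal S+\mathcal S^TH_w+H_w^T\mathcal QH_w.$$
Then $R_{\gamma^*}\ge0$. For any $\gamma$ with $R_\gamma>0$, define

$$Y=\lambda\sum_{j\ge0}q^{-j-1}D^jJR_\gamma^{-1}J^T(D^T)^j.\tag{9}$$

Then $\gamma\le\gamma^*$ if and only if the augmented loop with $e=Y^{1/2}\nu$ satisfies
$$\mathbb E\int_{\mathbb R} s_\gamma(w,y)\,dt+\|\nu\|^2\ge0$$
for all $\Lambda\in\mathcal U$ and all deterministic $w,\nu\in L_2$.

In particular, suppose also that $H_w=0$, and let $Y_1$ be (9) with $I$ in place of $R_\gamma$. Then $g^*$ is the worst-case gain from $(w,\nu)$ to $y$ of the augmented loop with $e=Y_1^{1/2}\nu$.

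*Proof.* Here $\sigma_\gamma(v,w)=w^TR_\gamma w$, so (7) with $v=0$ gives $R_{\gamma^*}\ge0$.

Let $R_\gamma>0$. Then $\mathrm{range}\,Y=\mathcal N$, and the minimum-energy formula for (6) gives
$$\tfrac q\lambda\,\pi_\gamma(e)=\min\{|\nu|^2:\ Y^{1/2}\nu=e\}.$$
Hence the stated inequality is (8) with $\Pi=\pi_\gamma$.

This form also satisfies (7). Indeed, one more step extends a chain ending at $\sqrt q\,v$ to a chain ending at $Dv+Jw$, at additional cost $\sigma_\gamma(v,w)$. Theorem 3.1(a) now gives the equivalence. For the last statement, take $\gamma=-g^2$, so that $Y=Y_1/g^2$, and rescale $\nu$. ∎

Next, the test becomes finite dimensional when the network is ideal.

**Theorem 3.3.** Let $\mathcal U=\{0\}$ and $\theta_0=0$, and let (A1) and (A2) hold. The following are equivalent.

1. For some $\varepsilon>0$, the gain from $w$ to $z$ is uniformly bounded on $\Theta_\varepsilon$ and $\gamma(\varepsilon)>\gamma$.
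2. There are $X>0$ and a form $\Pi>0$ on $\mathcal N$ such that
$$
\begin{aligned}
\Pi(Dv+Jw)-q\,\Pi(v)&<\sigma_\gamma(v,w)&&\text{for }(v,w)\ne0,\ v\in\mathcal N,\\
2x^TX\dot x&<s_\gamma(w,y)+\tfrac q\lambda\Pi(e)&&\text{for }(x,w,e)\ne0,\ e\in\mathcal N.
\end{aligned}
$$
In the second LMI, $\dot x$ and $y$ are given by (2) with $\xi=(x,0)$ and $v=(I-D)^{-1}(C\xi+Jw+e)$.

*Proof.* Assume statement 2. Since $\sigma_\gamma(v,0)\le0$, the first LMI gives (A3). Both LMIs remain valid for some $\gamma'>\gamma$, and integrating the second gives (8) at $\gamma'$. Hence $\gamma^*>\gamma$. Theorem 3.1(a), applied to the output $z$, gives the finite gain.

Assume statement 1. Theorem 3.1(c) gives (A3), and (7)–(8) hold with some $\Pi_0$ at some $\gamma'>\gamma$. Choose $\Pi_1>0$ with $\Pi_1(Dv)<q\Pi_1(v)$ on $\mathcal N\setminus\{0\}$. For small $\delta>0$, the form $\Pi=\Pi_0+\delta\Pi_1$ satisfies the first LMI at $\gamma$.

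With this $\Pi$, the left side of (8) is at least a positive multiple of $\|w\|^2+\|e\|^2$. Plancherel's theorem and Lemma 2.5 give $X$. The nominal state matrix is Hurwitz by (A2), so setting $w=0$ and $e=0$ shows that $X>0$. ∎

**Corollary 3.4.** Let $\gamma>\gamma^*$. For every $\varepsilon>0$, the saturated cascade (1) violates the inequality of Definition 2.2 for some $\theta\in\Theta_\varepsilon$ and $\Lambda\in\mathcal U$. The disturbance can have arbitrarily small amplitude and energy.

*Proof.* The linear loop violates the inequality at some finite $T$. By density, $w$ can be taken bounded. Then $u+K_2x_2$ has a deterministic bound up to time $T$. Scaling $w$ down preserves the violation and keeps the actuator unsaturated. ∎

## IV. NUMERICAL EXAMPLES

**Case 1: the boiler–turbine system.** Take $\theta_0=0$ and the data of [1, Section IV, Case 1], including
$$K_1=10^{-3}[-0.2030\ \ 0.4837],\qquad K_2=[-3.8497\ \ {-2.4732}],$$
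and $(\mathcal Q,\mathcal S,\mathcal R)=(-0.8,-0.8,1.5)$. Then $\mathcal N$ is the second coordinate axis, $\rho_{\mathcal N}=\rho:=1/2.4732$, and $R_\gamma=1.148-\gamma$. To four decimals, the augmented secondary loop is

$$
\begin{aligned}
\dot x_{21}&=-0.6875x_{21}-0.3589w+0.5109e+0.6109u,\\
y_2&=-0.5342x_{21}+0.1068w+0.0679(e+u).
\end{aligned}
$$

Its gains from $w$, $e$ and $u$ to $y_2$ are at most $0.386$, $0.330$ and $0.407$. The network, whose samples have age at most $0.5$, satisfies
$$\|u\|\le10^{-3}(\|x_1\|+0.5\|\dot x_1\|)\le4\cdot10^{-4}\|y_2\|.$$
The small-gain theorem gives (A2). The gain from $y_2$ to $m=y-0.2w$ is $0.005$, so $\|m\|\le0.00195(\|w\|+\|e\|)$.

By (9), $Y=\beta^2/R_\gamma$ on $\mathcal N$, where $\beta^2=\lambda(0.1\rho)^2/(q-\rho^2)$. After rescaling so that $e=\beta\nu$, the test of Theorem 3.2 reads

$$R_\gamma\|(w,\nu)\|^2-1.92\,\mathbb E\!\int mw\,dt-0.8\|m\|^2\ge0.$$

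For $\lambda=0.05$, the value used in [1], we have $\beta<0.011$ and $\|m\|\le0.002\|(w,\nu)\|$. Therefore

$$1.144\le\gamma^*\le1.148.$$

For comparison, [1] prescribes $\gamma=0.1$ at $\bar\theta=0.5$.

As $\lambda\uparrow1-\rho^2\approx0.8365$, we have $\beta\to\infty$, while the response of $y$ to $e$ is fixed and nonzero. Every fixed $\gamma$ then eventually fails the test. By monotonicity in $\lambda$, this design has margin $-\infty$ for all $\lambda\ge1-\rho^2$ and every $\bar\theta>0$.

**Case 2: a loss independent of the design.** For $0<\rho<\sqrt q$, consider

$$
\begin{aligned}
\dot x_1&=-x_1+x_{21}+x_{22},\qquad y=x_1,\\
\dot x_{21}&=-x_{21}+\mathrm{sat}(u+K_2x_2),\\
0&=-x_{22}+\rho\,x_{22}(t-\theta(t))+w.
\end{aligned}
$$

Here $Y_1=\lambda/(q-\rho^2)$ on $\mathcal N$, and the augmented loop depends on its inputs only through $w+\rho e$. Let $g_0$ be the worst-case gain of the unsaturated networked loop with the constant delay $\theta_0$. Theorem 3.2 gives

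$$g^*=g_0\sqrt{1+\frac{\lambda\rho^2}{q-\rho^2}}=g_0\sqrt{\frac{q(1-\rho^2)}{q-\rho^2}}.\tag{10}$$

This identity holds for all controller gains, trigger parameters, attack probabilities and faults that satisfy (A2). The factor is unbounded as $\rho\uparrow\sqrt q$.

**Case 3: the functional of [1].** In Case 2, take $K_1=0$ and $K_2=0$. Every constant delay then has gain $g_0=1/(1-\rho)$.

The functional $V$ of [1] is a sum of terms of three kinds:

- quadratic forms in $x_1$ and $\mathcal Ex_2$;
- single and double integrals, over windows of fixed length, of quadratic forms in $x_1$, $\dot x_1$, $x_2$ and $\mathcal E\dot x_2$;
- the term $\int_{t-\theta(t)}^tx_2^T\tilde Q_4x_2\,ds$.

Suppose that $\dot V\le g^2w^2-y^2$ for all histories, as the method of [1] requires. Choose a time with $0<\theta(t)<\bar\theta$ and $\dot\theta(t)=\lambda$. Take the history $x_1\equiv1$, $x_{21}\equiv0$, $x_{22}\equiv1$, and alter $x_{22}$ on a shrinking neighborhood of $t-\theta(t)$ so that $x_{22}(t-\theta(t))=q^{-1/2}$.

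The last term of $V$ then has zero derivative, and the derivatives of all other terms tend to zero. Also $y=1$ and $w=1-\rho/\sqrt q$. Hence, for every $\bar\theta>0$,

$$g\ge\frac1{1-\rho/\sqrt q}.$$

The three gains compare as follows.

| Gain | $\lambda=0.05,\ \rho=0.97$ | Order as $\rho\uparrow\sqrt q$ |
|---|---|---|
| Any constant delay | $33.3$ | bounded |
| Exact limit (10) | $82.8$ | $(\sqrt q-\rho)^{-1/2}$ |
| Certified with $V$ | at least $208$ | at least $(\sqrt q-\rho)^{-1}$ |

## V. CONCLUSIONS

Under (A1)–(A3), a state delay with vanishing variation and a fixed one-sided rate bound is equivalent, for dissipativity, to an additional disturbance with an explicit price. This gives a ceiling for every sufficient condition, and the unsaturated loop approaches that ceiling as the variation shrinks.

Necessity refers to the sector description (3). For one particular nonlinear event rule or attack obeying those bounds, only the lower estimate on the margin is asserted. The exact margin at a fixed positive width, two-sided rate bounds and several state delays are not treated. The exponent $1/3$ is not claimed to be sharp.

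## VI. APPENDIX

Assumptions (A1)–(A3) hold until the last step. Constants $c$ do not depend on $\varepsilon$, $\Omega$, $T$, $\theta$, $\Lambda$ or the signals. For $\Omega\ge2$, let $P$ be the Fourier projection onto $|\omega|\le\Omega$, and let $P^\perp=I-P$.

### A. Reduction to a constant-delay loop

On an interval $I$ of length $\kappa$,
$$\max_I|x|^2\le\kappa^{-1}\int_I|x|^2+2\int_I|x||\dot x|.$$
Integrating over the position of $I$ gives

$$\|\xi\|_T^2\le c\|x\|_T\|x\|_{1,T}.\tag{11}$$

The same bound shows that the squared jumps of $u$ up to time $T$ sum to at most $c\int_{-\infty}^T(|x|^2+|\dot x|^2)$.

If $0\le\eta(t)\le\bar\eta$, then $u(t)-u(t-\eta(t))$ is a sum of at most $\kappa(1+\bar\eta)$ jumps. Each jump appears for a set of times of measure at most $\bar\eta$. The Cauchy–Schwarz inequality and Lemma 2.3 give

$$\|\xi(\cdot-\eta(\cdot))-\xi\|_T\le c(\bar\eta^{1/2}+\bar\eta)\|x\|_{1,T}.\tag{12}$$

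Put $\mathcal L=\sum_{n\ge1}D^{n-1}C\Delta_0^n$. The loop in (A2) and its output are

$$\dot x=(A+B_v\mathcal L)\xi+d,\qquad \Gamma d=(H+H_v\mathcal L)\xi.$$

The operator $\Gamma$ is uniformly bounded, so it extends by continuity to all deterministic $d\in L_2(\mathbb R)$. For deterministic $a$ and $w$, define

$$\mathcal M(a,w)=H_va+H_ww+\Gamma(B_va+B_ww),\qquad \mathcal I_\gamma(a,w)=\mathbb E\int s_\gamma(w,\mathcal M(a,w))\,dt.$$

By Lemma 2.3 and (A3), the operator $I-\Delta D$ is invertible on $L_2(\mathbb R;\mathcal N)$. Its inverse has norm at most $\sum_{n\ge0}q^{-n/2}\|D^n|_{\mathcal N}\|<\infty$. The same holds for $\Delta_0$.

**Lemma 6.1.** Let $\varepsilon$ be small and $\theta\in\Theta_\varepsilon$. Let $a\in L_2(\mathbb R;\mathcal N)$ solve $a=\Delta(Da+Jw)$. Then the output of (2) satisfies

$$\|y-\mathcal M(a,w)\|\le c\sqrt\varepsilon\,\|w\|.\tag{13}$$

The output of the augmented loop is exactly $\mathcal M(a,w)$, where now $a=\Delta_0(Da+Jw)+e$.

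*Proof.* By (4), $v=\mathcal L\xi+a+r$, where
$$r=\sum_{n\ge1}D^{n-1}C(\Delta^n-\Delta_0^n)\xi.$$
The operator $\Delta^n$ is a delay with values in $[n\theta_0,n\theta_0+n\varepsilon]$. Thus (12) and (A1) give $\|r\|_T\le c\sqrt\varepsilon\|x\|_{1,T}$.

Apply (A2) with $d=B_v(a+r)+B_ww$ to obtain
$$\|x\|_{1,T}\le c\|w\|+c\sqrt\varepsilon\|x\|_{1,T}.$$
The left side is finite, so for small $\varepsilon$ it is at most $c\|w\|$. Since $y-\mathcal M(a,w)=H_vr+\Gamma B_vr$, (13) follows. In the augmented loop, $v=\mathcal L\xi+a$ with no remainder. ∎

**Lemma 6.2.** For deterministic $d$,

$$\|\Gamma P^\perp d\|+\|P^\perp\Gamma d\|\le c\,\Omega^{-1/2}\|d\|.\tag{14}$$

*Proof.* Let $m\in C_c^\infty$ and $\xi_m=(m,\Lambda m)$. By linearity, the state driven by $\dot m$ equals $m$ plus the state driven by the adapted input $(A+B_v\mathcal L)\xi_m$. By (A2) and (11),
$$\|\Gamma\dot m\|^2\le c\|m\|(\|m\|+\|\dot m\|).$$
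This extends to $m\in H^1(\mathbb R)$. Now $P^\perp d=\dot m$ for some $m$ with $\|m\|\le\|d\|/\Omega$, which bounds the first term.

Next let $b=\Gamma d$. Since $\mathcal L$ commutes with shifts, (12) gives $\|b(\cdot-\eta)-b\|^2\le c\eta\|d\|^2$ for constant $\eta\in[0,1]$. For $|\omega|\ge\Omega$, the average of $|1-e^{-i\omega\eta}|^2$ over $\eta\in[0,2/\Omega]$ is at least one. Plancherel's theorem bounds the second term. ∎

### B. Proof of Theorem 3.1: sufficiency

Assume (7) and (8). Let $\theta\in\Theta_\varepsilon$, with $\varepsilon$ small and $\varepsilon\Omega\le1$. Take $a$ as in (13), and put
$$b=Da+Jw,\qquad e=Pa-\Delta_0Pb,$$
so that $a=\Delta b$. The key inequality is

$$\frac q\lambda\|e\|_\Pi^2\le\|P^\perp b\|_\Pi^2-q\|P^\perp a\|_\Pi^2+c\,\varepsilon\Omega\|b\|^2.\tag{15}$$

To prove it, set $m=\frac q\lambda\Delta_0^{-1}e-Pb$. This signal is band-limited, so Lemma 2.3 gives
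$$\|(\Delta-\Delta_0)m\|\le\varepsilon\Omega\|m\|\le c\,\varepsilon\Omega\|b\|.$$
Since $1+q/\lambda=1/\lambda$,

$$b+m=P^\perp b+\tfrac q\lambda\Delta_0^{-1}e,\qquad \Delta(b+m)=P^\perp a+\tfrac1\lambda e+(\Delta-\Delta_0)m.$$

Insert these in $q\|\Delta(b+m)\|_\Pi^2\le\|b+m\|_\Pi^2$. The two frequency bands are orthogonal, so

$$q\|P^\perp a\|_\Pi^2+\frac q{\lambda^2}\|e\|_\Pi^2\le\|P^\perp b\|_\Pi^2+\frac{q^2}{\lambda^2}\|e\|_\Pi^2+c\,\varepsilon\Omega\|b\|^2.$$

This is (15), because $q-q^2=q\lambda$.

By (14) and orthogonality,

$$\mathcal I_\gamma(a,w)\ge\mathcal I_\gamma(Pa,Pw)+\int\sigma_\gamma(P^\perp a,P^\perp w)\,dt-c\,\Omega^{-1/2}\|w\|^2.$$

Inequality (8) extends by continuity to inputs on the whole line, and $Pa=\Delta_0(DPa+JPw)+e$. Hence the first term on the right is at least $-\frac q\lambda\|e\|_\Pi^2$. By (7), the second term is at least $\|P^\perp b\|_\Pi^2-q\|P^\perp a\|_\Pi^2$. With (13) and (15), this gives

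$$\mathbb E\int_{\mathbb R}s_\gamma(w,y)\,dt\ge-c\big(\varepsilon^{1/2}+\Omega^{-1/2}+\varepsilon\Omega\big)\|w\|^2.$$

Choose $\Omega=\varepsilon^{-2/3}$. For a finite horizon $T$, set $w=0$ after $T$, and use causality and $s_\gamma(0,y)\le0$. The result is

$$\gamma(\varepsilon)\ge\gamma-c\,\varepsilon^{1/3},\tag{16}$$

and hence $\gamma\le\gamma^*$.

### C. Proof of Theorem 3.1: necessity and remaining parts

Lemma 6.1 gives $\gamma^*>-\infty$. Fix $\gamma<\gamma^*$ and $\Lambda\in\mathcal U$.

*Step 1: the delay.* For $p>0$, let

$$\theta_p(t)=kp+\lambda p\{t/p\},\qquad k=\lfloor\theta_0/p\rfloor+1,$$

where braces denote the fractional part. Let $\Delta_p$ be its delay operator. The map $t\mapsto t-\theta_p(t)$ is increasing, with slope $q$ between its jumps, so $\|\Delta_p\|\le q^{-1/2}$.

The jumps of $\theta_p$ are downward, so its mollifications belong to $\Theta_{2p}$. Their delay operators are uniformly bounded and converge to $\Delta_p$ on continuous functions of compact support. They therefore converge strongly, as do their powers and the Neumann series for $a$. For small $p$ we have $\gamma<\gamma(2p)$, and (13) yields

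$$\mathcal I_\gamma(a_p,w)\ge-c\sqrt p\,\|w\|^2,\qquad a_p=\Delta_p(Da_p+Jw),\tag{17}$$

for all compactly supported $w\in L_2$.

*Step 2: the waveforms.* On $[0,1)$, define

$$\psi_j=\frac{\mathbf 1_{[0,q^{j+1})}-q\,\mathbf 1_{[0,q^j)}}{\sqrt{\lambda q^{j+1}}},\qquad j\ge0.$$

Each $\psi_j$ has mean zero and norm one. For $i<j$, the function $\psi_i$ is constant on $[0,q^j)$. Hence $1,\psi_0,\psi_1,\dots$ are orthonormal.

Extend them periodically, and write $\psi_j^p(t)=\psi_j(t/p)$. The fractional part of $(t-\theta_p(t))/p$ is $q\{t/p\}$, so

$$\Delta_p\psi_j^p=q^{-1/2}\psi_{j-1}^p\quad(j\ge1),\qquad \Delta_p\psi_0^p=\sqrt{\lambda/q}.\tag{18}$$

Each pass through the delay thus widens the waveform, until a signal of mean zero becomes a nonzero constant. The primary plant cannot filter out this constant.

*Step 3: the disturbance.* Let $w_*\in C_c^\infty$. Let $\mathbf w(t)$ be a chain of fixed finite length whose entries are $C_c^\infty$ functions of $t$, with $z_j(t)$ and $v_j(t)$ given by (6). Put $e=\sqrt{\lambda/q}\,z_0$, and let $a_*\in H^1$ solve $a_*=\Delta_0(Da_*+Jw_*)+e$. Define

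$$w^p=w_*+\sum_j(\Delta_0^{-j-1}w_j)\,\psi_j^p,\qquad \tilde a=a_*+\sum_j(\Delta_0^{-j-1}v_j)\,\psi_j^p.$$

Then
$$D\tilde a+Jw^p=Da_*+Jw_*+\sum_j(\Delta_0^{-j-1}z_j)\,\psi_j^p.$$

Apply $\Delta_p$, which acts on each factor of a product separately. On the $H^1$ factors it differs from $\Delta_0$ by $O(p)$ in $L_2$, and on the bounded waveforms it acts by (18). Using (6), we get
$$\Delta_p(D\tilde a+Jw^p)=\tilde a+O(p).$$
The inverse of $I-\Delta_pD$ is uniformly bounded. Hence the solution $a_p$ in (17) for $w=w^p$ satisfies $\|a_p-\tilde a\|=O(p)$.

For $f\in C_c^\infty$, the Fourier transform of $f\psi_j^p$ is uniformly bounded, and it tends to zero pointwise by Lemma 2.4. Thus $\|P(f\psi_j^p)\|\to0$ for each fixed $\Omega$, and (14) gives $\|\Gamma(f\psi_j^p)\|\to0$. Consequently,

$$\mathcal M(a_p,w^p)=\mathcal M(a_*,w_*)+\sum_j\big(\Delta_0^{-j-1}(H_vv_j+H_ww_j)\big)\psi_j^p+o(1).$$

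Let $p\downarrow0$ in (17). Lemma 2.4 and orthonormality remove all cross terms, leaving

$$\mathcal I_\gamma(a_*,w_*)+\int\mathcal C_\gamma(\mathbf w(t))\,dt\ge0.\tag{19}$$

*Step 4: the form $\Pi$.* If $w_*=0$, the first term of (19) is nonpositive. Taking $\mathbf w(t)$ to be a fixed chain times a scalar function shows that $\mathcal C_\gamma\ge0$ on all chains.

In particular, $\sigma_\gamma(0,w)\ge0$ for every $\gamma<\gamma^*$, so $\gamma^*<\infty$. By continuity, (19) and $\mathcal C_\gamma\ge0$ also hold at $\gamma=\gamma^*$.

Now let $\gamma\le\gamma^*$. The function $\pi_\gamma$ is the squared quotient seminorm of a semi-inner-product space, so it is a nonnegative quadratic form on $\mathcal N$. Extending a chain by one step gives
$$\pi_\gamma(Dv+Jw)\le\sigma_\gamma(v,w)+\pi_\gamma(\sqrt q\,v),$$
which is (7).

Fix $\delta>0$ and an orthonormal basis $(b_i)$ of $\mathcal N$. Choose chains $\mathbf Lb_i$ ending at $b_i$ such that
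$$\sum_i\big[\mathcal C_\gamma(\mathbf Lb_i)-\pi_\gamma(b_i)\big]\le\delta,$$
and extend $\mathbf L$ linearly. The form $\mathcal C_\gamma\circ\mathbf L-\pi_\gamma$ is nonnegative with trace at most $\delta$. Therefore $\mathcal C_\gamma(\mathbf Lb)\le\pi_\gamma(b)+\delta|b|^2$ for all $b\in\mathcal N$.

For $e\in C_c^\infty(\mathbb R;\mathcal N)$, use $\mathbf w(t)=\sqrt{q/\lambda}\,\mathbf Le(t)$ in (19), and let $\delta\downarrow0$. This gives (8) with $\Pi=\pi_\gamma$, first for smooth inputs and then for all inputs by density. Part (a) is proved. Part (b) follows from (16) at $\gamma=\gamma^*$.

*Step 5: part (c).* Suppose that $\rho_{\mathcal N}\ge\sqrt q$ and that the gain from $w$ to $z$ is at most $g<\infty$ on some $\Theta_\varepsilon$. Take any $q'\in(\rho_{\mathcal N}^2,1)$. The rate bound $1-q'$ defines a smaller delay class, and (A3) holds for it.

Apply Step 4 to this class with $y=z$ and the supply $g^2|w|^2-|z|^2$. For chains with a single nonzero input $b$, nonnegativity of the cost gives

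$$\sum_{j\ge0}(q')^{-j}|D^jJb|^2\le g^2|b|^2.$$

Let $q'\downarrow\rho_{\mathcal N}^2$. It follows that $(D/\rho_{\mathcal N})^jJ\to0$, and hence that $(D/\rho_{\mathcal N})^j\to0$ on $\mathcal N$. This is impossible for a matrix of spectral radius one. ∎
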